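\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{When Bilinear Forms Reduce Dimension:\\ A Menger Theorem for STRESS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the dissimilarity measures that indefinite bilinear forms can represent with small relative STRESS in a dimension independent of the number of points. The characterization gives the rate, and it covers all symmetric dissimilarities, including signed and non-metric ones. The worst-case STRESS in dimension $k$ decays at the same rate as a normalized determinant of $k$-point configurations. It follows that there is no intermediate regime: if weighted datasets can always shed one percent of their dimensions with vanishing error, then a bounded dimension suffices for every fixed error. One spectral algorithm attains the optimal rate for every class of inputs. As the main application, shortest-path metrics of planar and bounded-genus graphs have relative STRESS $\tilde\Theta(1/k)$, the rate of Euclidean data up to logarithms. We also obtain the rate $\Theta(k^{-2/p})$ for $\|x-y\|_p^p$ with $p>2$, and show that Chebyshev distance and symmetrized KL-divergence admit no such reduction.
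\end{abstract}

\section{Introduction}

Data often arrive as a table of dissimilarities: travel times in a road network, geodesic distances on a shape, Minkowski or Jaccard distances between feature vectors, divergences between distributions. Such a table is rarely Euclidean, and then a Euclidean embedding has an error that no number of coordinates removes. An indefinite bilinear form removes this error, because it realizes every symmetric table with zero diagonal exactly~\cite{goldfarb,pekalska}. The exact realization of $n$ points may need $n-1$ coordinates. We ask when far fewer are enough.

\textbf{Background on Non-Euclidean MDS.} Deng, Gao, Lu, Luo, Sun and Xin~\cite{neuc} posed dimension reduction with bilinear forms as the minimization of STRESS, the sum of squared errors in the dissimilarities. Their method, Neuc-MDS, keeps eigenvalues of both signs and optimizes a lower bound on STRESS derived from the analysis in~\cite{sonthalia}. It performs well on their datasets. They also prove that on a random symmetric matrix it achieves almost nothing with $o(n)$ dimensions, and they conclude that a large reduction requires structure in the data. They leave open what that structure is, whether the dissimilarities used in practice have it, and how many dimensions it saves.

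For exact Euclidean embedding, the corresponding question was answered by Menger~\cite{menger}. A metric space embeds in $\R^k$ if and only if each of its subsets of at most $k+3$ points does, and this is decided by determinants. We prove a theorem of the same form for STRESS.

\textbf{Our Contributions.} For a class of dissimilarities, let $\sigma_k$ be the worst case, over datasets of all sizes, of the best relative STRESS in dimension $k$.
\begin{itemize}[leftmargin=*]
\item We characterize the decay of $\sigma_k$ for every class (Theorem~\ref{thm:main}). A rate holds for all datasets if and only if it holds for weighted datasets of $O(k)$ points. Both are equivalent to the same rate for
\[
\tau_k=\sup_{|S|=k}\left(\frac{\det(D_S)^2}{\per(D_S\odot D_S)}\right)^{1/k}.
\]
No triangle inequality, positivity or boundedness is assumed, and no logarithm is lost.
\item We deduce a gap (Corollary~\ref{cor:gap}). The dimension needed for small STRESS is either bounded or linear in the number of distinct points.
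\item We give an algorithm, consisting of one eigendecomposition and a greedy correction of the diagonal, that attains the optimal rate on every class without knowing the class (Theorem~\ref{thm:alg}).
\item We prove $\sigma_k=\tilde\Theta(1/k)$ for planar and bounded-genus graph metrics (Theorem~\ref{thm:surface}), and we decide which of the standard dissimilarities admit dimension reduction (Table~\ref{tab:rates}).
\end{itemize}

\section{Related Work}

\textbf{Dimension Reduction with Bilinear Forms.} The closest work is~\cite{neuc}. A Johnson--Lindenstrauss lemma for bilinear forms appears in~\cite{jlbeyond}, with an error that depends on how far the given input is from Euclidean. The paper~\cite{muravya} studies relative error on every pair, which can require $n-1$ dimensions. For Euclidean inputs, random projection gives STRESS bounds independent of $n$~\cite{bfn}. Approximation schemes such as~\cite{abh} compute a nearly optimal Euclidean embedding of a given input. Our question is how small the optimum is.

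\textbf{Determinants and Low-Rank Approximation.} Bounding a spectral tail by a sum of squared minors is the idea behind volume sampling~\cite{drvw}. Determinant growth also characterizes weak Hilbert spaces~\cite{pisier}, and it approximates factorization norms up to logarithms~\cite{mnt}. For $0/1$ matrices and additive error, bounded VC-dimension is known to give approximations of bounded size~\cite{haussler,lovasz}. We need relative error for unbounded matrices. This leads to the normalization by a permanent, for which we use matrix scaling as in~\cite{lsw}.

\textbf{Distances in Planar Graphs.} We use shortest-path separators~\cite{thorup} and tree--cotree decompositions~\cite{eppstein}. Li and Parter~\cite{liparter} observed that distances to the vertices of a face obey an alternation constraint. They deduced a cubic bound on the number of distance patterns in unweighted graphs, and a quadratic bound was conjectured in~\cite{mww}. For slopes $\pm1$ the constraint is weak separation, for which a quadratic bound is due to Leclerc and Zelevinsky~\cite{lz}. We recall that the quadratic count has also been obtained recently for distance patterns, and we claim no novelty for it. What we prove is a packing bound for real edge lengths (Lemma~\ref{lem:pack}).

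\section{Worst-Case STRESS with Bilinear Forms}

A \emph{dissimilarity} on a set $X$ is a symmetric function $D:X\times X\to\R$ with $D(x,x)=0$. It plays the role of a squared distance. A \emph{class} is any collection of pairs $(X,D)$. A \emph{dataset} from the class is a list $x_1,\dots,x_n$ of points of one such $X$, repetitions allowed, with positive weights $\mu_i$ that sum to $1$. We write $D_{ij}=D(x_i,x_j)$ and $\|Y\|_\mu^2=\sum_{i,j}\mu_i\mu_jY_{ij}^2$, and we ignore datasets with $D=0$.

\begin{definition}[Worst-Case Relative STRESS]
An embedding in dimension $k$ consists of vectors $p_1,\dots,p_n\in\R^k$ and signs $\epsilon_1,\dots,\epsilon_k\in\{\pm1\}$. It produces $\hat D_{ij}=\sum_l\epsilon_l(p_{il}-p_{jl})^2$, and its relative STRESS is $\|D-\hat D\|_\mu^2/\|D\|_\mu^2$. Let $\sigma_k(n)$ be the supremum, over $n$-point datasets from the class, of the infimum of this quantity. Let $\sigma_k=\sup_n\sigma_k(n)$.
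\end{definition}

Equal weights give the STRESS of~\cite{neuc}. General weights record multiplicities.

\subsection{Comparing Determinants with Random Signs}

For a list $S$ of $m$ points, let $D_S$ be its dissimilarity matrix. Write $\odot$ for the entrywise product and $\per$ for the permanent.

\begin{definition}[Determinant Ratio]
With the convention $0/0=0$, let
\[
\tau_m=\sup_{S}\left(\frac{\det(D_S)^2}{\per(D_S\odot D_S)}\right)^{1/m},
\]
where $S$ ranges over all lists of $m$ points from the class.
\end{definition}

The denominator is the expected squared determinant after every entry of $D_S$ is given an independent random sign~\cite{godsil}. Thus $\tau_m$ measures how much more cancellation the dissimilarity has than noise of the same magnitudes. The quantity inside the supremum is of order $1/m$ for a regular simplex and of constant order for a Hadamard pattern.

\subsection{Non-Euclidean MDS with Diagonal Repair}

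\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} Input: $D$, $\mu$ and $k$. Output: an embedding in dimension $3k$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $B=-\frac12(I-\mathbf 1\mu^T)D(I-\mu\mathbf 1^T)$. Compute the $k$ eigenvalues $\lambda_l$ of largest magnitude of $(\sqrt{\mu_i}B_{ij}\sqrt{\mu_j})$, with orthonormal eigenvectors $v_l$. Pad with zeros if $k>n$.
\item Give point $i$ the coordinates $\sqrt{|\lambda_l|/\mu_i}\,v_l(i)$, with signs $\sgn\lambda_l$.
\item Let $e_i=B_{ii}-\sum_l\lambda_lv_l(i)^2/\mu_i$. Create $k$ further positive and $k$ further negative coordinates, all zero and each with load $0$.
\item For $i=1,\dots,n$, take the least loaded new coordinate with the sign of $e_i$. Set its value at point $i$ to $\sqrt{|e_i|}$, and add $\mu_i|e_i|$ to its load.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 3 and 4 are a deterministic form of feature hashing~\cite{hashing}. Some such correction is necessary. On the regular simplex, any selection of $k\le n-1$ eigenvalues, and hence Neuc-MDS, recovers at most a fraction $k/(n-1)$ of the average dissimilarity. Its relative STRESS is therefore at least $(1-k/(n-1))^2$.

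\section{Theoretical Results for General Dissimilarities}

\subsection{Error Analysis}

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a matrix $A$. The tail $T_k(A)=\sum_{i>k}s_i(A)^2$ is the squared Frobenius distance from $A$ to the matrices of rank at most $k$. To a dataset we attach the matrix $A=(\sqrt{\mu_i}D_{ij}\sqrt{\mu_j})$. An embedding in dimension $k$ has $\operatorname{rank}\hat D\le k+2$, so
\begin{equation}\label{eq:lower}
\|D-\hat D\|_\mu^2\ge T_{k+2}(A).
\end{equation}
Let $t_k$ be the supremum of $T_k(A)/\|A\|_F^2$ over all datasets from the class.

\begin{theorem}\label{thm:alg}
For every class, every dataset from it and every $k\ge2$, Algorithm~1 has relative STRESS at most $81\,t_k\le81\,\sigma_{k-2}$. In particular, $\sigma_{3k}\le81\,t_k$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. In the decomposition $C_1+C_2+C_3$ of STRESS in~\cite{neuc}, the term $C_1$ is a spectral tail and the other two come from the diagonal of the residual. The diagonal can dominate on an individual dataset. We show that in that case a small reweighted sample of the dataset has a large spectral tail.

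\subsection{A Characterization of the Optimal Rate}

A \emph{rate} is a positive nonincreasing function $\varphi$ on the positive integers such that $m^\beta\varphi(m)$ is nondecreasing for some $\beta>0$. This includes every negative power of $m$, and it allows arbitrarily slow decay.

\begin{theorem}[Menger Theorem for STRESS]\label{thm:main}
Fix a class, a rate $\varphi$ and a number $0<\theta<1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\sigma_k=O(\varphi(k))$: datasets of every size embed in dimension $k$ with relative STRESS $O(\varphi(k))$.
\item $\sigma_{\lfloor\theta n\rfloor}(n)=O(\varphi(n))$: datasets of $n$ points embed in dimension $\lfloor\theta n\rfloor$ with relative STRESS $O(\varphi(n))$.
\item $\tau_m=O(\varphi(m))$.
\end{enumerate}
If one of them holds with constant $L\ge1$, the others hold with constant $C(\varphi,\theta)L$. Algorithm~1 attains the bound in (a).
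\end{theorem}

The proof is in Appendix~\ref{app:main}. For (c)$\Rightarrow$(a), we bound the spectral tail by the expected squared determinant of a random submatrix. Its entries may have heavy tails, so we rescale each sample separately and show that the product of the scale factors has a small mean. For (b)$\Rightarrow$(c), the hypothesis controls only the last $(1-\theta)n$ singular values. The others are controlled by the first implication, and the resulting inequality closes on itself because $\theta<1$.

\subsection{Bounded Dimension or Linear Dimension}

\begin{corollary}\label{cor:gap}
Every class satisfies exactly one of the following.
\begin{enumerate}
\item $\tau_m\to0$. For every $\eps>0$ there is a $k$ such that all datasets embed in dimension $k$ with relative STRESS at most $\eps$.
\item $\tau_m\not\to0$. For every $0<\theta<1$ there is an $\eps>0$ such that, for infinitely many $n$, some $n$-point dataset has relative STRESS at least $\eps$ under every embedding in dimension $\lfloor\theta n\rfloor$.
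\end{enumerate}
Suppose that the class consists of squared metrics and the second case holds. Then there is an $\eps>0$ such that, for every large $n$ divisible by $4$, some $n$-point dataset with equal weights has relative STRESS at least $\eps$ under every embedding in dimension $n/4-2$.
\end{corollary}

So the behavior that~\cite{neuc} found for random matrices is the only obstruction. A class fails exactly when it contains arbitrarily large configurations whose determinants are, up to a constant factor per row, as large as with random signs.

\section{Rates for Common Dissimilarities}

Theorem~\ref{thm:main} converts an estimate for $n$ points into one that does not depend on $n$. Our main application is to shortest-path metrics $d$ of connected graphs with arbitrary positive edge lengths.

\begin{theorem}\label{thm:surface}
For $D=d^2$ on graphs of Euler genus at most $g$, and for $k\ge2$,
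\[
\frac{c}{k}\le\sigma_k\le C(g+1)^2\,\frac{\log^7k}{k},
\]
where $c,C>0$ are absolute constants. Moreover, any $n\ge2$ vertices of diameter $\Delta$ admit maps $f_+,f_-$ into Euclidean space with
\[
d(x,y)^2=\|f_+(x)-f_+(y)\|^2-\|f_-(x)-f_-(y)\|^2,\qquad \|f_\pm(x)\|^2\le C(g+1)\Delta^2\log^3n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:surface}. The upper bounds also hold on every closed Riemannian surface of Euler genus at most $g$, with no dependence on curvature, because minimizing geodesics chosen between finitely many points form an embedded graph. Negative coordinates are essential. The four vertices of the star $K_{1,3}$ are not Euclidean, so their Euclidean STRESS is bounded below in all dimensions.

Recall that a metric $d$ has \emph{negative type} if $\sqrt d$ embeds isometrically in Hilbert space. Examples are $\ell_p$ for $1\le p\le2$ and the Hamming, Jaccard, angular, tree and real hyperbolic metrics~\cite{deza,faraut}.

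\begin{theorem}\label{thm:table}
The bounds in Table~\ref{tab:rates} hold. The ambient dimension is unrestricted, and the constants may depend on $p$, $h$, the genus or the treewidth.
\end{theorem}

\begin{table}[h]
\centering
\caption{Worst-case relative STRESS in dimension $k$. The notation $\tilde\Theta$ hides powers of $\log k$.}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Dissimilarity $D$ & $\sigma_k$\\
\midrule
$d^2$, for $d$ of negative type & $\Theta(1/k)$\\
$d^2$, on graphs of bounded genus or bounded treewidth & $\tilde\Theta(1/k)$\\
$d^2$, on $K_h$-minor-free graphs, $h\ge3$ & $O(k^{-1/(h-1)}\log k)$\\
$\|x-y\|_p^p$, for $2<p<\infty$ & $\Theta(k^{-2/p})$\\
$\|x-y\|_p^2$, for $2<p<\infty$ & tends to $0$\\
$\|x-y\|_\infty^2$; $d^2$ on all graphs; symmetrized KL-divergence & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix~\ref{app:table}. In particular, a minor-closed family of graphs admits bounded dimension if and only if it excludes some graph, and $\ell_p$ does if and only if $p<\infty$.

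\section{Discussion and Conclusion}

The rate at which bilinear forms compress a dissimilarity is decided by configurations whose size is proportional to the target dimension, and a spectral algorithm attains it. These are worst-case statements about a class, and an individual dataset may be much easier. Three rates remain undetermined. We do not know whether the logarithms in Theorem~\ref{thm:surface} are needed, or whether $\tilde O(1/k)$ holds for every proper minor-closed family. We also do not know the exponent for the squared $\ell_p$ distance when $p>2$.

\appendix

\section{Proof of the Error Analysis}\label{app:alg}

Let $\cM$ be the set of matrices $(u_iD(x_i,x_j)u_j)$, where the $x_i$ form a list from the class and all $u_i>0$. These are the positive multiples of the matrices of datasets. They are symmetric with zero diagonal. The set $\cM$ is closed under symmetric positive diagonal scaling and under passing to a list of indices, with repetitions allowed.

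\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The inequality $t_k\le\sigma_{k-2}$ follows from~\eqref{eq:lower}. Normalize $\|D\|_\mu=1$. Let $G$ be the Gram matrix of the first $k$ coordinates under their signs, and let $E=B-G$, so that $e_i=E_{ii}$. The matrix diagonalized in Step~1 is $-\frac12PAP$, where $P$ is the orthogonal projection onto $\sqrt\mu^{\,\perp}$. Hence $\|E\|_\mu^2\le t_k/4$. Also $B_{ij}=-D_{ij}/2+a_i+a_j$ for some vector $a$, and $D_{ij}=B_{ii}+B_{jj}-2B_{ij}$.

Put $\eta=\sum_i\mu_i|e_i|$. We claim that $\eta^2\le16k\,t_k$. Assume $\eta>0$, let $m=4k+4$, and draw $i_1,\dots,i_m$ independently with probabilities $p_i=\mu_i|e_i|/\eta$. For any matrix $Y$, set
\[
Y^*_{ab}=u_{i_a}Y_{i_ai_b}u_{i_b},\qquad u_i=\sqrt{\mu_i/p_i}.
\]
Then $\E(Y^*_{ab})^2\le\|Y\|_\mu^2$ for $a\ne b$. We have $D^*\in\cM$, and $E^*+D^*/2$ has rank at most $k+2$. Therefore $T_{2k+2}(E^*)\le t_k\|D^*\|_F^2/4$. Every diagonal entry of $E^*$ equals $\pm\eta$. Comparing $E^*$ with its diagonal part gives
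\[
(m-2k-2)\eta^2\le2T_{2k+2}(E^*)+2\sum_{a\ne b}(E^*_{ab})^2 .
\]
The right side has expectation at most $m^2t_k$. So $\eta^2\le8(k+1)t_k$, which proves the claim.

Let $R$ be the Gram matrix of the $2k$ new coordinates under their signs. Then $R_{ii}=e_i$, so $G+R$ and $B$ have the same diagonal, and $D-\hat D=-2(E-R)$. Inserting point $i$ in Step~4 increases $\sum_{j\ne l}\mu_j\mu_lR_{jl}^2$ by at most $2\mu_i|e_i|\sum_{j<i}\mu_j|e_j|/k$. The final value of this sum is thus at most $\eta^2/k\le16t_k$. Since $E-R$ has zero diagonal,
\[
\|D-\hat D\|_\mu\le2\bigl(\tfrac12\sqrt{t_k}+4\sqrt{t_k}\bigr)=9\sqrt{t_k}.\qedhere
\]
\end{proof}

\section{Proof of the Characterization}\label{app:main}

Diagonal scaling multiplies $\det(N)^2$ and $\per(N\odot N)$ by the same factor. Thus every $m\times m$ matrix $N\in\cM$ satisfies
\begin{equation}\label{eq:tau}
\det(N)^2\le\tau_m^m\per(N\odot N).
\end{equation}
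Let $\beta$ be an exponent for the rate $\varphi$, so that $\varphi(m)\le(j/m)^\beta\varphi(j)$ for $m\le j$.

\subsection{From Determinants to Spectral Tails}

\begin{lemma}\label{lem:volume}
For every $n\times n$ matrix $A$ and every $j\ge1$,
\[
T_{j-1}(A)^j\le\frac1{j!}\sum_{z\in[n]^{2j}}\Bigl(\det\bigl(A_{z_a,z_{j+b}}\bigr)_{a,b=1}^j\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, the sum of the squares of all $j\times j$ minors is the $j$th elementary symmetric function of the numbers $s_i(A)^2$. So the right side is the sum of $s_{i_1}^2\cdots s_{i_j}^2$ over ordered tuples of distinct indices. Sum over $i_j$, then over $i_{j-1}$, and so on. Each sum omits at most $j-1$ terms and is therefore at least $T_{j-1}(A)$.
\end{proof}

The minors in this lemma are not principal. The next lemma controls them by principal ones.

\begin{lemma}\label{lem:principal}
Suppose $\tau_m\le L\varphi(m)$ for all $m$, with $L>0$. Let $N\in\cM$ have size $2j$ and $\|N\|_F^2\le2j$. Then every $j\times j$ submatrix $N'$ satisfies $\det(N')^2\le(16e^\beta L\varphi(j))^j$.
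\end{lemma}

\begin{proof}
Put $y=(L\varphi(j))^{-1/2}$ and $\mathrm i=\sqrt{-1}$. Since $N$ is real and symmetric,
\[
y^{2j}\det(N')^2\le y^{2j}\prod_{l\le j}s_l(N)^2\le\prod_l\bigl(1+y^2s_l(N)^2\bigr)=|\det(I+\mathrm iyN)|^2 .
\]
Expand $\det(I+\mathrm iyN)=\sum_{S\subseteq[2j]}(\mathrm iy)^{|S|}\det N_S$. By Cauchy--Schwarz, its squared modulus is at most $4^j\sum_Sy^{2|S|}\det(N_S)^2$. By~\eqref{eq:tau}, a term with $|S|=m\ge1$ is at most $(\varphi(m)/\varphi(j))^m\per(N_S\odot N_S)$. The first factor is at most $1$ for $m\ge j$, and at most $(j/m)^{\beta m}\le e^{\beta j}$ for $m\le j$. The permanent of a nonnegative matrix is at most the product of its row sums. Counting the empty permanent as $1$ and using AM--GM,
\[
\sum_S\per(N_S\odot N_S)\le\prod_{a=1}^{2j}\Bigl(1+\sum_bN_{ab}^2\Bigr)\le4^j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
If $\tau_m\le L\varphi(m)$ for all $m$, with $L>0$, then $t_{j-1}\le c_\beta L\varphi(j)$ for all $j\ge1$, where $c_\beta=128e^{1+\beta}$.
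\end{lemma}

\begin{proof}
Take $A\in\cM$ with $\|A\|_F=1$, and delete its zero rows and columns. The numbers $p_i=\sum_lA_{il}^2$ form a probability vector. Draw $z_1,\dots,z_{2j}$ independently from $p$, and let
\[
Y_{ab}=A_{z_az_b}/\sqrt{p_{z_a}p_{z_b}} .
\]
Then $Y\in\cM$, and
\begin{equation}\label{eq:cond}
\E[Y_{ab}^2\mid z_b]=1\qquad(a\ne b).
\end{equation}
Let $Y'$ be the upper right $j\times j$ block of $Y$. Lemma~\ref{lem:volume} says that $T_{j-1}(A)^j\le\E\det(Y')^2/j!$.

Let $\rho_a$ be the Euclidean norm of row $a$ of $Y$. If some $\rho_a$ vanishes, so does $\det Y'$. Otherwise $N_{ab}=Y_{ab}/\sqrt{\rho_a\rho_b}$ defines a matrix in $\cM$ with
\[
\|N\|_F^2\le\sum_{a,b}Y_{ab}^2\,\frac{\rho_a^{-2}+\rho_b^{-2}}2=2j .
\]
In both cases, Lemma~\ref{lem:principal} gives $\det(Y')^2\le(16e^\beta L\varphi(j))^j\prod_{a=1}^{2j}\rho_a$.

It remains to bound the mean of this product. Write $\rho_a^2=P_a+Q_a$, where $P_a=\sum_{b<a}Y_{ab}^2$ and $Q_a=\sum_{b>a}Y_{ab}^2$. Integrating out $z_{2j},z_{2j-1},\dots$ in turn and using~\eqref{eq:cond} gives $\E\prod_{a\in U}P_a\le(2j)^{|U|}$ for every $U\subseteq[2j]$. The opposite order gives the same bound for the $Q_a$. Since $\rho_a\le\sqrt{P_a}+\sqrt{Q_a}$, Cauchy--Schwarz yields
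\[
\E\prod_a\rho_a\le\sum_{U\subseteq[2j]}\Bigl(\E\prod_{a\in U}P_a\Bigr)^{1/2}\Bigl(\E\prod_{a\notin U}Q_a\Bigr)^{1/2}\le4^j(2j)^j .
\]
The lemma follows from $j!\ge(j/e)^j$.
\end{proof}

\subsection{From Small Datasets to Determinants}

We use the theorem of Egorychev and Falikman~\cite{egorychev,falikman}: every doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m\ge e^{-m}$.

\begin{lemma}\label{lem:scale}
Let $|S|=m$ and $\per(D_S\odot D_S)>0$. Then $D_S$ has a symmetric positive diagonal scaling $N$ with $\|N\|_F^2=m$ and $\per(N\odot N)\ge3^{-m}$. Consequently $\tau_m\le3$.
\end{lemma}

\begin{proof}
Let $W=D_S\odot D_S+\eps\mathbf 1\mathbf 1^T$ with $\eps>0$. Minimize $v^TWv$ over positive vectors with $\prod_av_a=1$. The minimum is attained because all entries of $W$ are positive. At a minimizer, all rows and columns of $\Diag(v)W\Diag(v)$ have the same sum $c$. Hence $\per W\ge(c/e)^m$.

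The matrix $N_{ab}=\sqrt{v_a}(D_S)_{ab}\sqrt{v_b}$ has $\per(N\odot N)=\per(D_S\odot D_S)$. For small $\eps$ it follows that $\|N\|_F^2/m\le c\le3\per(N\odot N)^{1/m}$. Multiply $N$ by a scalar to make $\|N\|_F^2=m$. Then $\det(N)^2\le1$ by AM--GM, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:boot}
Let $L_0\ge1$. Suppose that for every $m$, every $m\times m$ matrix $N\in\cM$ satisfies
\[
T_{\lfloor\theta m\rfloor+2}(N)\le L_0\varphi(m)\|N\|_F^2 .
\]
Then $\tau_m\le C(\varphi,\theta)L_0\varphi(m)$ for all $m$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. The function $\psi=\max(\varphi,\delta)$ is a rate with the same exponent $\beta$, and
\[
L=\max\Bigl(L_0,\ \sup_m\tau_m/\psi(m)\Bigr)
\]
is finite by Lemma~\ref{lem:scale}. It suffices to bound $L$ by $C(\varphi,\theta)L_0$, independently of $\delta$.

Put $\theta'=(1+\theta)/2$. Choose $m_0$ so that $\ell:=\lfloor\theta m\rfloor+2\le\theta'm$ for all $m\ge m_0$. For such an $m$, let $N$ be as in Lemma~\ref{lem:scale}. Applying Lemma~\ref{lem:tail} to $\psi$, we get for $1\le i\le m$
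\[
s_i(N)^2\le\frac2i\,T_{\lceil i/2\rceil-1}(N)\le c_\beta L\psi(m)\,(2m/i)^{1+\beta}.
\]
Since $\prod_{i\le m}(2m/i)\le(2e)^m$, this gives
\[
\prod_{i\le\ell}s_i(N)^2\le(2e)^{(1+\beta)m}\bigl(c_\beta L\psi(m)\bigr)^\ell .
\]
The hypothesis and AM--GM give
\[
\prod_{i>\ell}s_i(N)^2\le\Bigl(\frac{mL_0\psi(m)}{m-\ell}\Bigr)^{m-\ell}\le e^m\bigl(L_0\psi(m)\bigr)^{m-\ell}.
\]
Multiply these bounds and use $\per(N\odot N)\ge3^{-m}$ and $L\ge L_0$. We obtain $\tau_m/\psi(m)\le C_\beta L^{\theta'}L_0^{1-\theta'}$ for $m\ge m_0$, with $C_\beta\ge1$ depending only on $\beta$. For $m<m_0$ we have $\tau_m/\psi(m)\le3/\varphi(m_0)$. Therefore
\[
L\le\max\bigl(3/\varphi(m_0),\ C_\beta^{1/(1-\theta')}L_0\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bounded values of $k$ and $n$ are absorbed into the constants, since $\sigma_k\le1$. Statement (a) implies (b) because $\varphi(\lfloor\theta n\rfloor)=O(\varphi(n))$. Statement (b) implies (c) by~\eqref{eq:lower} and Lemma~\ref{lem:boot}. Statement (c) implies (a) by Lemma~\ref{lem:tail} and Theorem~\ref{thm:alg}, which give $\sigma_k\le81t_{\lfloor k/3\rfloor}=O(\varphi(k))$.
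\end{proof}

\begin{proof}[Proof of the dichotomy in Corollary~\ref{cor:gap}]
A sequence $a_m\ge0$ tending to zero is dominated by
\[
\varphi(n)=\frac1n+\sup_m\,a_m\min(1,m/n).
\]
This is a rate with $\beta=1$, and it tends to zero. By Theorem~\ref{thm:main}, if one of the sequences $\sigma_k$, $\sigma_{\lfloor\theta n\rfloor}(n)$ and $\tau_m$ tends to zero, then all three do.
\end{proof}

For the applications we use the following test, where $\|A\|_*=\sum_is_i(A)$.

\begin{corollary}\label{cor:trace}
Let $\varphi$ be a rate and $L\ge1$. Suppose that $\|A\|_*^2\le L\,n\varphi(n)\|A\|_F^2$ for every $n$ and every $n$-point dataset. Then $\sigma_k\le C(\varphi)L\varphi(k)$.
\end{corollary}

\begin{proof}
We have $T_\ell(A)\le s_{\ell+1}(A)\|A\|_*\le\|A\|_*^2/\ell$. Apply Lemma~\ref{lem:boot} with $\theta=1/2$, and then Theorem~\ref{thm:main}.
\end{proof}

\section{Reduction from Relative to Additive Error for Metrics}\label{app:metric}

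The factorization norm $\gamma_2(M)$ is the least value of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over representations $M_{xy}=\langle a_x,b_y\rangle$. It satisfies~\cite{lss}
\begin{equation}\label{eq:gamma}
\gamma_2(M)=\max_{\|u\|=\|v\|=1}\|\Diag(u)M\Diag(v)\|_* .
\end{equation}
It is submultiplicative under $\odot$ and does not increase on passing to a submatrix. On a block diagonal matrix it is the maximum over the blocks. A matrix with $r$ distinct rows and entries bounded by $b$ has $\gamma_2\le b\sqrt r$.

\begin{lemma}\label{lem:metric}
Consider a dataset of $n\ge2$ points with $D=d^2$ for a metric $d$, normalized so that $\|A\|_F=1$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Gamma\ge1$. If $\gamma_2(D_S)\le\Gamma\diam(S)^2$ for all subsets $S$, then $\|A\|_*\le C\Gamma\sqrt{\log n}$.
\item For every $R\ge1$ there is a subset $U$ of diameter at most $2R$ whose principal submatrix $A_U$ satisfies $T_{k+4}(A)^{1/2}\le T_k(A_U)^{1/2}+3/R$ for all $k$.
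\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, some data point $o$ has $\E_\mu r^4\le1$, where $r=d(o,\cdot)$. Put
\[
K(x,y)=r(x)^2+r(y)^2-D(x,y).
\]
The triangle inequality gives $|K(x,y)|\le2r(x)r(y)$. Trace and Frobenius norms below are taken after multiplying rows and columns by $\sqrt\mu$. The matrix $K+D$ has rank at most $2$ and trace norm at most $2$.

(i) Let $S_0=\{r\le1\}$, and let $S_l=\{2^{l-1}<r\le2^l\}$ for $l\ge1$. The numbers $a_l=4^l\sqrt{\mu(S_l)}$ satisfy $\sum_la_l^2\le17$. Split $K$ into the blocks $S_l\times S_{\le l}$ and $S_{<l}\times S_l$. Each block with index $l$ has $\gamma_2\le6\Gamma4^l$, so by~\eqref{eq:gamma} its trace norm is at most $6\Gamma a_l$. It also has Frobenius norm at most $2^{1-l}a_l$, and so trace norm at most $\sqrt n\,2^{1-l}a_l$. Use the first bound and Cauchy--Schwarz for $l\le\log_2n$, and the second bound for larger $l$.

(ii) Take $U=\{r\le R\}$. The part of $K$ outside $U\times U$ has squared Frobenius norm at most $8\,\E[r^2\mathbf 1_{r>R}]\,\E r^2\le8/R^2$. Passing from $D$ to $K$, and back on $U\times U$, changes the rank by at most $4$.
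\end{proof}

\begin{proof}[Proof of the last claim of Corollary~\ref{cor:gap}]
By Theorem~\ref{thm:alg} and monotonicity, there is an $\eta\in(0,1)$ with $t_k>\eta$ for all $k$. Let $j=n/2$, which is even, and take a normalized dataset with $T_{j+3}(A)\ge\eta$. Lemma~\ref{lem:metric}(ii) with $R=6/\sqrt\eta$ gives $T_{j-1}(A_U)\ge\eta/4$.

By Lemma~\ref{lem:volume}, there are $x_1,\dots,x_j,y_1,\dots,y_j\in U$ such that $M=(D(x_a,y_b))$ has $\det(M)^2\ge j!(\eta/4)^j$. All dissimilarities among these $n$ points are at most $4R^2$. Applying AM--GM to each half of the singular values,
\[
|\det M|^{4/j}\le\frac{2\|M\|_F^2}{j}\cdot\frac{2T_{j/2}(M)}{j}\le64R^4\,T_{j/2}(M).
\]
Hence $T_{j/2}(M)\ge c(\eta)j^2$. A spectral tail does not increase on passing to a submatrix, so~\eqref{eq:lower} proves the claim for these $n$ points with equal weights.
\end{proof}

\section{Proofs for Graphs on Surfaces}\label{app:surface}

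We separate the points by the boundary of a disc. The distances from a point to this boundary form a function. We show that these functions have the packing numbers of a two-dimensional set, up to logarithms.

\subsection{A Packing Bound}

\begin{lemma}\label{lem:pack}
Let $\mathcal F$ be a family of $M\ge2$ piecewise linear $1$-Lipschitz functions on $[0,1]$ that vanish at both endpoints. Suppose that any two distinct $f,h\in\mathcal F$ satisfy $\|f-h\|_\infty>\eps$, and that there are no four points $t_1<t_2<t_3<t_4$ at which $(f-h)'$ has strictly alternating signs. Then $M\le C\eps^{-2}\log^2M$.
\end{lemma}

\begin{proof}
Necessarily $\eps<1$. Put $\delta=\eps/7$ and $m=\lceil12\delta^{-1}\ln M\rceil$. For an ordered pair $f,h$, let
\[
Z_t(f,h)=\{(s,p)\in[0,1]\times[-1,1]:\ s<t,\ h'(s)\le p<f'(s)\}.
\]
Writing $|\cdot|$ for area, we have
\begin{equation}\label{eq:area}
f(t)-h(t)=|Z_t(f,h)|-|Z_t(h,f)|.
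\end{equation}
Choose $m$ independent uniform points in the rectangle. With positive probability, the following hold for all $f,h,t$.
\begin{enumerate}[label=(\roman*)]
\item If $Z_t(f,h)$ contains no sample point, its area is at most $\delta$.
\item If its area is at most $2\delta$, it contains at most $2m\delta$ sample points.
\end{enumerate}
Indeed, the sets increase with $t$, so for each ordered pair each property has to be checked on only one set. The failure probabilities are at most $e^{-m\delta/2}$ and, by Chernoff's bound, $e^{-m\delta/3}$. Their total is at most $2M^2\cdot M^{-4}<1$.

Fix such points $(t_i,p_i)$, with $t_1<\dots<t_m$ avoiding all breakpoints. Encode $f$ by the binary word whose $i$th bit is $\mathbf 1[p_i<f'(t_i)]$. By (i) and~\eqref{eq:area}, distinct functions have distinct words. The binary tree of prefixes therefore has exactly $M-1$ branching nodes.

For a branching prefix $P$ of length $i-1$, choose functions $f_{P0}$ and $f_{P1}$ whose words begin with $P0$ and $P1$. By (i) and~\eqref{eq:area},
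\begin{equation}\label{eq:prefix}
|f_{P0}-f_{P1}|\le\delta\quad\text{on }[0,t_i].
\end{equation}
Give $P$ the label $(i,\lfloor f_{P0}(t_i)/\delta\rfloor)$. There are $O(m/\delta)$ labels. Fix one, and order the prefixes carrying it by inclusion of their sets of ones.

\emph{Chains have at most $2m\delta+1$ elements.} If $P\subset Q$, then $Z_{t_i}(f_{P0},f_{Q0})$ contains no sample point and so has area at most $\delta$. By~\eqref{eq:area} and the common label, $Z_{t_i}(f_{Q0},f_{P0})$ has area at most $2\delta$. Thus $|Q\setminus P|\le2m\delta$ by (ii).

\emph{Antichains have at most two elements.} Suppose $P,Q,R$ are pairwise incomparable and listed in decreasing lexicographic order. The derivative of $f_{P1}-f_{Q0}$ is positive at the first position where $P$ and $Q$ differ. By incomparability it is negative at a later position before $t_i$. It is positive again at $t_i$. So it is never negative after $t_i$. The difference $f_{P1}-f_{Q0}$ vanishes at $1$, and at $t_i$ it has absolute value at most $2\delta$. Hence $|f_{P1}-f_{Q0}|\le2\delta$ on $[t_i,1]$.

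The same argument applies to $f_{P1}-f_{R0}$ and to $f_{Q1}-f_{R0}$. Combining the three bounds gives $|f_{Q0}-f_{Q1}|\le6\delta$ on $[t_i,1]$. Together with~\eqref{eq:prefix}, this contradicts $\|f_{Q0}-f_{Q1}\|_\infty>7\delta$.

A finite partial order is a union of as many antichains as there are elements in its longest chain. Each label is thus used at most $2(2m\delta+1)$ times, and $M-1=O(m^2)$.
\end{proof}

\subsection{Separating by a Disc}

\begin{lemma}\label{lem:disc}
Let $S$ be a set of $n\ge12$ vertices of diameter $\Delta$ in a graph of Euler genus at most $g$. There are a partition $S=S_1\cup S_2$ with $|S_1|,|S_2|\le3n/4$, a number $0<L\le6(2g+1)\Delta$, and functions $F_x,G_y$ on $[0,L]$ such that
\begin{equation}\label{eq:minplus}
d(x,y)=\min_t\bigl(F_x(t)+G_y(t)\bigr)\qquad(x\in S_1,\ y\in S_2).
\end{equation}
Each $F_x$ is piecewise linear and $1$-Lipschitz, with $F_x(0)=F_x(L)$. No derivative $(F_x-F_{x'})'$ has strictly alternating signs at four points.
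\end{lemma}

\begin{proof}
Keep only the union of one shortest path for each pair in $S$. This graph has diameter at most $2\Delta$. Embed it cellularly in a surface of Euler genus at most $g$. Triangulate it with edges of length $2\Delta$, allowing loops and parallel edges. Distances between vertices do not change.

Let $\mathcal T$ be a shortest-path tree, and let $\mathcal T^*$ be a spanning tree of the dual graph that avoids the duals of the edges of $\mathcal T$. By Euler's formula, at most $g$ edges belong to neither tree. Assign each point of $S$ to an incident triangle. A node of $\mathcal T^*$ has degree at most $3$ and receives at most $3$ points. The heaviest branch at a weighted centroid of $\mathcal T^*$ therefore holds between $(n-3)/3\ge n/4$ and $n/2$ points. Let these points form $S_1$, and let $S_2=S\setminus S_1$.

Glue the triangles of this branch along its dual edges. The result is a disc with a natural map to the surface. Its boundary sides are copies of edges of $\mathcal T$, except for at least one and at most $2g+1$ sides. Whenever two consecutive sides are copies of the same edge of $\mathcal T$, glue them together. This preserves the disc and the map. When no such pair remains, each boundary segment between exceptional sides is a walk in $\mathcal T$ without backtracking, so its length is at most $4\Delta$. The boundary length is thus $L\le6(2g+1)\Delta$.

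Let $H$ be the graph drawn on this disc, with its edges regarded as intervals. Parametrize the boundary by arclength as $c(t)$. Regard each $x\in S_1$ as a vertex of $H$ through its assigned triangle. Put $F_x(t)=d_H(x,c(t))$, and let $G_y(t)$ be the distance from the image of $c(t)$ to $y$ in the triangulated graph.

Clearly $d(x,y)\le F_x(t)+G_y(t)$ for all $t$. At an interior vertex of the disc, all triangles around its image are present. Hence no $y\in S_2$ is the image of an interior vertex, and a shortest path from $x$ to $y$ lifts to $H$ until it reaches the boundary. This proves~\eqref{eq:minplus}.

Finally, let $u=d_H(x,\cdot)-d_H(x',\cdot)$, and suppose that its derivative along the boundary alternates in sign at four points. These points cut the boundary into four arcs. Take a maximum of $u$ on each arc that begins with positive derivative, and a minimum on each of the other two. Both maxima strictly exceed both minima, so some number $\lambda$ lies strictly between them.

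The function $u$ does not increase along a shortest path towards $x$, and it does not decrease along a shortest path towards $x'$. So the two minima are connected within $\{u<\lambda\}$, and the two maxima are connected within $\{u>\lambda\}$. These are disjoint paths in a disc with interlacing endpoints on its boundary, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
We first show that every set $S$ of $n\ge2$ vertices with diameter $\Delta$ satisfies
\begin{equation}\label{eq:planargamma}
\gamma_2(D_S)\le C(g+1)\Delta^2\log^3n .
\end{equation}
This is clear for $n<12$. Otherwise apply Lemma~\ref{lem:disc}, and put $f_x=F_x-F_x(0)$. Fix $y_0\in S_2$ and let $M(x,y)=d(x,y)-d(x,y_0)$ on $S_1\times S_2$. Then $|M|\le\Delta$, and~\eqref{eq:minplus} gives
\[
|M(x,y)-M(x',y)|\le2\|f_x-f_{x'}\|_\infty .
\]

For $0\le l\le q=\lceil\log_2n\rceil$, let $\mathcal N_l\subseteq S_1$ be a maximal set whose functions are pairwise more than $2^{-l}L$ apart. Then $|\mathcal N_0|=1$, and Lemma~\ref{lem:pack}, after rescaling, gives $|\mathcal N_l|\le C4^l\log^2n$. Let $\pi_q(x)$ be a nearest element of $\mathcal N_q$ to $x$. Let $\pi_{l-1}(x)$ be a nearest element of $\mathcal N_{l-1}$ to $\pi_l(x)$, chosen as a function of $\pi_l(x)$.

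The matrix $M(\pi_l(x),y)-M(\pi_{l-1}(x),y)$ has at most $|\mathcal N_l|$ distinct rows and entries bounded by $2^{2-l}L$. Its $\gamma_2$ norm is therefore $O(L\log n)$. The matrix $M(\pi_0(x),y)$ has $\gamma_2\le\Delta$. The remainder $M(x,y)-M(\pi_q(x),y)$ has $\gamma_2\le2L$. Summing gives $\gamma_2(M)\le C(g+1)\Delta\log^2n$.

The same argument applies to $M\odot M$, whose entries and row differences are larger by a factor of at most $2\Delta$. Expanding $D(x,y)=(M(x,y)+d(x,y_0))^2$ shows that the block $S_1\times S_2$ of $D$ has $\gamma_2\le C(g+1)\Delta^2\log^2n$. Hence
\[
\gamma_2(D_S)\le\max\bigl(\gamma_2(D_{S_1}),\gamma_2(D_{S_2})\bigr)+C(g+1)\Delta^2\log^2n .
\]
The recursion has depth $O(\log n)$, which proves~\eqref{eq:planargamma}.

By Lemma~\ref{lem:metric}(i), every $n$-point dataset satisfies $\|A\|_*^2\le C(g+1)^2\log^7n\,\|A\|_F^2$. Corollary~\ref{cor:trace}, with the rate $\varphi(n)=\ln^7(n+e^7)/n$, gives the upper bound on $\sigma_k$.

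For the lower bound, take $n=2k+4$ leaves of a star, with equal weights. Then $D$ is a multiple of $\mathbf 1\mathbf 1^T-I$, whose singular values are all at least $1$. By~\eqref{eq:lower}, the relative STRESS is at least $(k+2)/n^2$.

For the exact representation, use~\eqref{eq:planargamma} to write $-D(x,y)/2=\langle a_x,b_y\rangle$ with $\|a_x\|^2,\|b_y\|^2\le\gamma_2(D_S)$. Put $f_\pm(x)=(a_x\pm b_x)/2$. Since $D$ is symmetric,
\[
\langle f_+(x),f_+(y)\rangle-\langle f_-(x),f_-(y)\rangle=-D(x,y)/2 .
\]
The stated identity follows because $D$ has zero diagonal.
\end{proof}

\section{Proofs for the Other Dissimilarities}\label{app:table}

We prove the remaining entries of Table~\ref{tab:rates}. The equilateral example above gives the lower bound $\Omega(1/k)$ in the first two rows.

\textbf{Negative Type.} Write $d(x,y)=\|u_x-u_y\|^2$ with $\E_\mu u=0$. Jensen's inequality gives $\E\|u\|^8\le\|D\|_\mu^2$. Expand $D=(\|u_x\|^2+\|u_y\|^2-2\langle u_x,u_y\rangle)^2$. Each term is a multiple of some $\langle a_x,b_y\rangle$ with $\|a_x\|=\|u_x\|^i$ and $\|b_y\|=\|u_y\|^{4-i}$, and the absolute values of the coefficients sum to $16$. The weighted trace norm of $\langle a_x,b_y\rangle$ is at most $(\E\|a\|^2\,\E\|b\|^2)^{1/2}\le(\E\|u\|^8)^{1/2}$. Thus $\|A\|_*\le16\|A\|_F$, and Corollary~\ref{cor:trace} applies.

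\textbf{Treewidth $w$.} Let $S$ have $n\ge2$ vertices and diameter $\Delta$. A bag $Z$ of at most $w+1$ vertices separates $S$ into two parts of size at most $2n/3$, with points of $Z$ placed on either side. Across the parts,
\[
d(x,y)=\min_{z\in Z}\bigl(a_z(x)+a_z(y)\bigr),\qquad a_z=\min(d(\cdot,z),2\Delta).
\]
The indicator that $z$ is the first minimizer is an entrywise product of at most $w$ matrices, each comparing a function of $x$ with a function of $y$. A comparison matrix has $\gamma_2=O(\log n)$, by recursively halving the sorted values. So this block of $D$ has $\gamma_2=O_w(\Delta^2\log^wn)$. The same recursion as before, Lemma~\ref{lem:metric}(i) and Corollary~\ref{cor:trace} give $\sigma_k=O_w(k^{-1}\log^{2w+3}k)$.

\textbf{Excluded Minors.} The balls of a $K_h$-minor-free graph have VC-dimension at most $v=h-1$~\cite{chepoi}. Edge lengths reduce to the unweighted case by rational approximation and subdivision. Haussler's theorem~\cite{haussler} states that, for any probability measure, a family of VC-dimension at most $v$ has an $\eps$-cover of size $O_v(\eps^{-v})$ in the symmetric difference metric.

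Consider the matrix $\mathbf 1[d(x,y)>r]$ on $n$ points, weighted as in~\eqref{eq:gamma}. Replacing each row by its representative in a cover shows that $T_j=O_v(j^{-1/v})$. Hence $s_j^2=O_v(j^{-1-1/v})$, and the trace norm is $O_v(n^{1/2-1/(2v)})$. Since $D=\int_0^\Delta2r\,\mathbf 1[d>r]\,dr$, Lemma~\ref{lem:metric}(i) applies with $\Gamma=O_v(n^{1/2-1/(2v)})$. Corollary~\ref{cor:trace} finishes the proof.

\textbf{Minkowski Distances: Upper Bounds.} Let $2<p<\infty$ and $p'=p/(p-1)$. Define $q$ by $1/q=1/2+1/p$, and let $S_q$ be the Schatten class. For complex vectors $a_i,b_j$, consider the trilinear map
\[
(a,b,Z)\mapsto\Bigl(Z_{ij}\sum_la_{il}b_{jl}\Bigr)_{i,j}.
\]
It is a contraction from $\ell_\infty(\ell_2)\times\ell_\infty(\ell_2)\times S_1$ to $S_1$, and from $\ell_\infty(\ell_1)\times\ell_\infty(\ell_\infty)\times S_2$ to $S_2$. By multilinear complex interpolation~\cite[Theorem 4.4.1]{bergh},
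\begin{equation}\label{eq:interp}
\Bigl\|\Bigl(Z_{ij}\sum_la_{il}b_{jl}\Bigr)\Bigr\|_{S_q}\le\max_i\|a_i\|_{p'}\,\max_j\|b_j\|_p\,\|Z\|_{S_q}.
\end{equation}

For real $s,t$ with $\sgn(st)=\pm1$, homogeneity lets us write
\[
|s-t|^p-|s|^p-|t|^p=\bigl(|s|^{p-1}|t|+|s||t|^{p-1}\bigr)\bigl(\mp p+g_\pm(\ln|s/t|)\bigr).
\]
The functions $g_\pm$ are even and $C^1$. By Taylor expansion, they and their derivatives are $O(e^{-\min(1,p-2)|u|})$ as $|u|\to\infty$. They therefore lie in $H^1(\R)$ and have integrable Fourier transforms.

Apply Fourier inversion, write the two sign conditions as $(1\pm\sgn s\,\sgn t)/2$, and sum over coordinates. This expresses $\|x-y\|_p^p-\|x\|_p^p-\|y\|_p^p$ as an integral, of total mass $O_p(1)$, of kernels $\sum_la_l(x)b_l(y)$ and their transposes, where $|a_l(x)|=|x_l|^{p-1}$ and $|b_l(y)|=|y_l|$.

For $D=\|x-y\|_p^p$, center the data, so that $\E\|x\|_p^{2p}\le\|D\|_\mu^2$ by Jensen's inequality. Apply~\eqref{eq:interp} to the normalized vectors $a,b$ and the rank-one matrix $Z_{ij}=\sqrt{\mu_i\mu_j}\,\|x_i\|_p^{p-1}\|x_j\|_p$. H\"older's inequality gives $\|Z\|_{S_q}\le\|D\|_\mu$. The two terms $\|x\|_p^p$ and $\|y\|_p^p$ have rank one and obey the same bound. Hence $\|A\|_{S_q}\le C_p\|A\|_F$. Since $T_k(A)\le k^{-2/p}\|A\|_{S_q}^2$, Theorem~\ref{thm:alg} gives $\sigma_k=O_p(k^{-2/p})$.

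For $D=\|x-y\|_p^2$, take $U$ from Lemma~\ref{lem:metric}(ii), and translate one of its points to the origin. By the representation above and~\eqref{eq:interp}, entrywise multiplication by $\|x-y\|_p^p$ on $U\times U$ has norm $O_p(R^p)$ on $S_q$. Approximate $t^{2/p}$ within $\eps$ on $[0,(2R)^p]$ by a polynomial, and apply the corresponding multiplier to $(\sqrt{\mu_i\mu_j})_{i,j\in U}$. This gives
\[
t_{k+4}^{1/2}\le3/R+\eps+C(p,R,\eps)\,k^{-1/p}.
\]
Since $R$ and $\eps$ are arbitrary, $t_k\to0$, and so $\sigma_k\to0$.

\textbf{Lower Bounds.} Let $H$ be an $m\times m$ Hadamard matrix, where $m$ is a power of two with $2k+6\le m\le4k+12$. Suppose that $2m$ equally weighted points have dissimilarities bounded by $b$, and that their matrix contains a block $c_0\mathbf 1\mathbf 1^T+c_1H$. By~\eqref{eq:lower}, their relative STRESS in dimension $k$ is at least
\[
\frac{(m-k-3)\,m\,c_1^2}{4m^2b^2}\ge\frac{c_1^2}{8b^2}.
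\]

For $\|x-y\|_p^p$, take the standard basis of $\R^m$ and the columns of $\lambda H$, where $\lambda=m^{-1/p}$. Then $b=2^p$ and $|c_1|=((1+\lambda)^p-(1-\lambda)^p)/2\ge\lambda$. This gives $\sigma_k=\Omega_p(k^{-2/p})$.

For the last row of the table, let $D^0$ have the block $2\cdot\mathbf 1\mathbf 1^T+H$ between two groups of $m$ points, and off-diagonal entries $1$ within each group. Its relative STRESS in dimension $k$ is at least $1/72$. The square roots of its off-diagonal entries lie in $[1,2]$, so they form a metric. Every finite metric is a weighted graph metric and embeds isometrically in $\ell_\infty$.

Finally, consider the distributions $P_a(i)\propto\exp(-rD^0_{ai})$ on $2m$ symbols. Their symmetrized KL-divergence is
\[
r\sum_i\bigl(P_a(i)-P_b(i)\bigr)\bigl(D^0_{bi}-D^0_{ai}\bigr)=\bigl(2D^0_{ab}+o(1)\bigr)r\qquad(r\to\infty).
\]
Spectral tails are continuous, so the same lower bound holds. This completes the proof of Theorem~\ref{thm:table}.\qed

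\end{document}
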